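# Clustering with Limited Distance Information in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Voevodski, Balcan, Röglin, Teng and Xia showed that an approximation-stable $k$-median instance with large clusters can be clustered accurately from $O(k)$ *one versus all* distance queries. Their queries are asked one after another. We determine how far they can be parallelized. Exactly $k$ rounds are necessary and sufficient for a query bound that depends only on $k$. For every fixed number $r<k$ of rounds we find the optimal number of queries up to a constant factor. If each cluster holds at least a $1/m$ fraction of the points, it ranges from $\Theta(k\ln^{(r)}k)$ for $m=O(k)$ to $\Theta(k(\frac mk\ln k)^{1/r})$ for large $m$. For a budget of $\lambda k$ queries we find the optimal number of rounds, including its leading constant as $\lambda$ grows. The lower bounds hold for all randomized algorithms on metrics with three nonzero distances. They are matched by a new landmark selection rule.

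## 1 Introduction

When a dataset is too large for all pairwise distances to be computed, one can try to cluster it from a few rows of the distance matrix. Voevodski et al. [12] introduced this model, with sequence database search as the motivating example. They assume the $(1+\alpha,\epsilon)$-property of Balcan et al. [3], and that each target cluster contains at least a $1/m$ fraction of the points, where $1/m=(4+51/\alpha)\epsilon$. Under these assumptions they recover the target up to error $\epsilon$ by querying $4k$ points, called landmarks.

Each of these landmarks is chosen using the answers for all earlier ones. A user who can run many database searches at once must therefore still wait for $4k$ searches in a row. In this work we ask how much of this waiting is necessary. We group the queries into rounds, and write $Q_r$ for the number of queries needed with $r$ rounds.

Our first contribution is a lower bound on $Q_r$, and our second is an algorithm that matches it. For $\alpha<1$, the case that [12] emphasizes, and $m\ge 4k$, we obtain the following.

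- $Q_k=O(k)$, but $Q_{k-1}$ is not bounded by any function of $k$. For fixed $k$ it grows as $m^{1/(k-1)}$.
- For fixed $r<k$ we have $Q_r=\Theta(k\Lambda_r)$. Here $\Lambda_r$ is the least $\lambda\ge1$ for which $r$ iterations of $z\mapsto e^{\lambda z}-1$ take $k/m$ to at least $k$.
- If $m=O(k)$, then $Q_r=\Theta(k\ln^{(r)}k)$ for all $r$. So $\log^*k\pm O(1)$ rounds are necessary and sufficient for $O(k)$ queries.
- With $\lambda k$ queries, the optimal number of rounds is
$$(1\pm o(1))\min\Big\{k,\ \frac{\ln(m/k)}{\ln\lambda}+\max\{0,\log^*k-\log^*\lambda\}\Big\}\pm O(1),$$
where the $o(1)$ term vanishes as $\lambda\to\infty$, uniformly in $k$ and $m$.

The lower bound must handle algorithms that divide their budget among the rounds adaptively. We do this by placing every run on the timeline of one Poisson process. The algorithm faces a different obstacle: it does not know the scale of the clusters, so it cannot tell which points are already covered. It instead raises the sampling rate of each point by a factor that decays exponentially in the total rate of the points further from the landmarks.

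**Related Work:** The journal version [13] of [12] notes that $O(k\ln k)$ uniformly random landmarks suffice for balanced clusters. We know of no earlier study of the range between one round and $\Theta(k)$ rounds in this model.

The closest results concern parallel seeding for $k$-means. For the $k$-means|| algorithm of Bahmani et al. [2], Bachem et al. [1] show that an additive error is unavoidable with fewer than $k-1$ rounds. Rozhoň [11] proves a tight bound of $\log\Gamma/\log\log\Gamma$ rounds of $k$ samples each, for a wide range of $k$, where $\Gamma$ is the ratio of the optimal costs with one and with $k$ centers. Both lower bounds are for that one algorithm. Our instance resembles Rozhoň's in arranging groups of clusters on a star. His groups differ in distance, which a query at the center reveals, while ours differ only in size.

Makarychev et al. [9] simulate $k$-means++ in $O(k/\ell+\log\Gamma)$ expected rounds of $\ell$ candidates. Cohen-Addad et al. [6] keep the total sample at $O(k)$ by doubling the batch until the cost drops. These methods measure progress by cost, and $\Gamma$ can be arbitrarily large even on balanced stable instances. Our bounds do not involve it. Black et al. [4] give a deterministic tradeoff between rounds and pairwise same-cluster queries, which is a different model.

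Several of our tools have earlier sources. Exponential clocks and sampling probabilities $1-e^{-\rho}$ appear in [9]. Sampling from a shrinking pool of furthest points goes back to Mettu and Plaxton [10]. The $\log^*$ behavior is familiar from parallel load balancing [8], and Rozhoň [11] points it out for equal clusters at the vertices of a simplex. Our rate updates were suggested by Clarkson's reweighting [5] and by the analysis of parallel best-first search of Karp and Zhang [7].

## 2 Preliminaries

Let $S$ be a set of $n$ points with an unknown metric $d$, and let $k\ge2$. The $k$-median cost $\Phi(C)$ of a partition $C=\{C_1,\dots,C_k\}$ is the total distance from the points to the medians of their clusters. Its minimum is OPT. The distance between two clusterings is $\mathrm{dist}(C,C')=\min_\sigma\frac1n\sum_i|C_i\setminus C'_{\sigma(i)}|$, where $\sigma$ ranges over permutations.

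Throughout, $0<\alpha<1$ and
$$m=\frac1{(4+51/\alpha)\epsilon},\qquad s=\frac nm .$$

**Definition 1.** *An instance with target clustering $C_T$ is* admissible *if every target cluster has at least $s$ points, and every clustering $C$ with $\Phi(C)\le(1+\alpha)\mathrm{OPT}$ satisfies $\mathrm{dist}(C,C_T)<\epsilon$.*

These are the hypotheses of [12, Theorem 2]. They force $m\ge k$, and we assume $m\ge4k$.

A query at $x$ returns $d(x,y)$ for all $y\in S$. An algorithm knows $n,k,\alpha,\epsilon$ and may be randomized. In each round it submits a set of queries and then receives the answers. It is *correct* if on every admissible instance it outputs $C$ with $\mathrm{dist}(C,C_T)<\epsilon$ with probability at least $2/3$. We let $Q_r$ be the least $Q$ such that, for all sufficiently large $n$, some correct algorithm always uses at most $r$ rounds and $Q$ queries.

For $\lambda>0$ define
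$$z_0(\lambda)=\frac km,\qquad z_{i+1}(\lambda)=e^{\lambda z_i(\lambda)}-1,\qquad \Lambda_r=\min\{\lambda\ge1: z_r(\lambda)\ge k\}.$$
For $i\ge1$ the function $z_i$ is continuous and increasing in $\lambda$. We have
$$z_{i+1}\ge\lambda z_i,\qquad\text{and}\qquad z_{i+1}\le2\lambda z_i\ \text{ if }\lambda z_i\le1. \tag{1}$$
The last condition holds whenever $z_{i+1}\le1$. By convexity, $e^{\eta y}-1\le\eta(e^y-1)$ for $y\ge0$ and $0\le\eta\le1$. Induction then gives
$$z_i(\lambda/2)\le2^{-i}z_i(\lambda). \tag{2}$$

We set $\ln^{(0)}k=k$ and $\ln^{(j+1)}k=\max\{1,\ln(\ln^{(j)}k)\}$. The number $\log^*k$ is the least $j$ with $\ln^{(j)}k=1$. Finally, let $D_N=\min\{N,\lceil\log_2(m/k)\rceil\}$.

## 3 Limits of Clustering in Few Rounds

In this section we describe a random instance, the *star*, and prove our lower bound. Each point independently receives a label from $\{0,1,\dots,k-1,*\}$ according to a distribution $\pi$ that does not depend on $n$. We require
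$$\pi_i\ge\frac2m\quad(0\le i<k),\qquad \pi_*=\zeta:=\frac{2\epsilon}{1+\alpha}.$$
Note that $\epsilon<\zeta<\epsilon/\alpha$ and $\zeta<2\epsilon<1/(27m)$.

The points with label $i$ form the *block* $B_i$. We call $B_0$ the *hub* and the other blocks *leaves*. The points with label $*$ form the set $W$ of *outliers*. Two distinct points are at distance

- $1/n$ if they are in the same block;
- $1$ if exactly one of them is in the hub;
- $2$ otherwise.

This is a metric, because points at distance $1/n$ have equal distances to every third point, and all other nonzero distances lie in $\{1,2\}$. The target clustering is $\{B_0\cup W,B_1,\dots,B_{k-1}\}$.

**Theorem 2.** *We have $Q_r\ge k-1$ for every $r$. Moreover, let $1\le N\le k-1$ and $z_N(\lambda)\le k$. If $Q_r\le\lambda k/3200$, then*
$$r\ \ge\ N+1-420\,D_N\sqrt{\frac{Q_r}{\lambda k}} .$$

We first show that the star is admissible and that a correct algorithm must query every leaf. We then express the cost of finding the leaves in terms of a Poisson process. The proof of the theorem chooses $\pi$ to make this cost large.

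**Lemma 3.** *The star is admissible with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* With probability $1-o(1)$ every block has at least $s$ points and $|W|=(\zeta+o(1))n$. The target clustering shows that $\mathrm{OPT}\le|W|+1$.

Let $C$ have cost at most $(1+\alpha)(|W|+1)$. This is $(2\epsilon+o(1))n$, which is less than $s$. A block containing no median of $C$ would contribute at least $s$ to the cost. Hence there is exactly one median in each block and none in $W$.

Match each cluster of $C$ to the target cluster containing its median. Every outlier costs at least $1$, a misclassified outlier costs $2$, and any other misclassified point costs at least $1$. So the number of misclassified points is at most $\Phi(C)-|W|\le\alpha|W|+2$. This is less than $\epsilon n$ for large $n$, since $\alpha\zeta<\epsilon$. □

To follow a run on the star we keep a *record*. Initially it is empty. After each round, the hub and all blocks containing a queried point are *exposed*. The record lists the labels of the queried points and all members of the exposed blocks. It determines all answers received so far.

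Call a point *fresh* if it has not been queried and is not in an exposed block. Once the algorithm's coins are fixed, a possible record occurs exactly when the non-fresh points have their recorded labels and each fresh point avoids the exposed labels. Thus, given the coins and the record, the labels of the fresh points are independent, and each follows $\pi$ conditioned on avoiding the exposed labels.

**Lemma 4.** *Fix $Q$ and $\pi$. For large $n$, a correct algorithm with at most $Q$ queries makes a query in every leaf with probability at least $3/5$.*

*Proof.* Condition on the coins and on a final record in which some leaf is not exposed. The output is now fixed. Let $F$ be the set of fresh points. Each of them is an outlier independently, with probability at most $\zeta/(\zeta+2/m)\le1/2$.

If an output cluster $A$ is matched to $B_0\cup W$, then every point of $F\cap(A\triangle W)$ is misclassified. We have
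$$|F\cap(A\triangle W)|=|F\cap W|+\sum_{x\in A\cap F}\big(1-2\cdot\mathbf 1[x\in W]\big).$$
The summands are independent signs with nonnegative means. By Hoeffding's inequality, with probability at least $1-k\exp(-n^{1/3}/2)$ the sum is at least $-n^{2/3}$ for all $k$ choices of $A$. In that case every matching misclassifies at least $|W|-Q-n^{2/3}$ points.

Since $\zeta>\epsilon$, this number exceeds $\epsilon n$ with unconditional probability $1-o(1)$. So the probability that the algorithm succeeds while missing a leaf is $o(1)$. By Lemma 3 it succeeds with probability at least $2/3-o(1)$. □

Now consider a Poisson process of rate $1$ whose arrivals carry independent labels drawn from $\pi$. A leaf label is *hidden* at time $t$ if it has no arrival in $(0,t]$.

Fix times $0=t_0<t_1<\dots<t_N$, and let $I_i=(t_{i-1},t_i]$. The *price* of $I_1$ is the number of arrivals in it. For $i\ge2$, the price of $I_i$ is the number of arrivals in it whose label is hidden at time $t_{i-1}$. Prices depend only on the process.

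**Lemma 5.** *A run on the star with $r$ rounds and at most $Q\ge1$ queries can be coupled with the process so that the following holds. If every leaf is queried and some label is hidden at time $t_N$, then after removing at most $r-1$ intervals, the remaining intervals have total price at most $Q$.*

*Proof.* We may assume that the first round is nonempty. We generate the record round by round, starting at time $T_0=0$.

Suppose round $j$ queries $q_j$ fresh points. Read the arrivals after $T_{j-1}$, skipping those whose label was exposed before this round. Give the first $q_j$ remaining labels to the queried fresh points. Let $T_j$ be the time of the last arrival used, or $T_{j-1}$ if $q_j=0$. Generate the rest of the new record from its conditional distribution, using separate randomness.

By the strong Markov property, the assigned labels are independent and follow $\pi$ conditioned on avoiding the exposed labels. So the record has the correct distribution. A leaf is exposed after round $j$ exactly when its label is not hidden at time $T_j$.

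Under the hypothesis of the lemma we have $T_r>t_N$. Remove the intervals that contain one of $T_1,\dots,T_{r-1}$ in their interior. Each remaining $I_i$ lies inside some $(T_{j-1},T_j]$. If $i=1$, then $j=1$ and no arrival is skipped. If $i\ge2$, a label hidden at $t_{i-1}$ is also hidden at $T_{j-1}$, so its arrivals in $I_i$ are not skipped. Thus the arrivals counted in the remaining prices are assigned to distinct queries. □

*Proof of Theorem 2.* Write $Q=Q_r$ and $D=D_N$. Lemma 4, with $\pi_i=2/m$ for all leaves, gives $Q\ge k-1\ge k/2$. For the second statement this implies $\lambda\ge1600$. Put
$$\mu=\lambda/2,\qquad y_i=z_i(\mu),\qquad \eta=\sqrt{\frac Q{\mu k}}\le\frac1{40},\qquad g=\Big\lfloor\frac{k-1}D\Big\rfloor\ge1 .$$
Since $k\le(g+1)D\le2gD$, Equation 2 gives
$$y_N\le\frac k{2^N}\le\frac k{2D}\le g. \tag{3}$$

*The distribution.* For $1\le i\le N$ let
$$\beta_i=\frac2m\max\{1,1/y_i\},\qquad t_i=\frac{\eta\mu m\,y_{i-1}}2 .$$
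Form disjoint groups $G_1,\dots,G_D$ of $g$ leaf labels each, and give every label in $G_i$ probability $\beta_i$. Give the leftover leaves probability $2/m$, and give the hub whatever remains after the leaves and outliers.

As $y_i\ge\mu^ik/m$, the leaves have total probability at most $2(k-1)/m+2/(\mu-1)$. Since $m\ge4k$ and $\mu\ge800$, the hub receives at least $2/m$.

If $D<N$, then $y_i\ge1$ and $\beta_i=2/m$ for all $i\ge D$. We therefore set $G_i=G_D$ for $D<i\le N$. In all cases at most $D$ indices $i\in\{1,\dots,N\}$ have $y_i<1$.

*Hidden labels.* Let $M_i$ be the number of labels in $G_i$ that are hidden at time $t_i$. It is binomial with parameters $g$ and $p_i=e^{-\beta_it_i}$.

If $y_i<1$, then $\beta_it_i=\eta\mu y_{i-1}/y_i\le\eta$. If $y_i\ge1$, then $1/p_i-1=e^{\eta\mu y_{i-1}}-1\le\eta y_i$ by convexity. In both cases
$$\frac1{p_i}-1\le2\eta\max\{1,y_i\},\qquad\text{and hence}\qquad \beta_ip_i\ge\frac1{my_i}.$$
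Chebyshev's inequality gives
$$\Pr[M_i\le gp_i/2]\le\frac{4(1-p_i)}{gp_i}\le\frac{8\eta\max\{1,y_i\}}g. \tag{4}$$
By Equation 3, this shows that $\Pr[M_N=0]\le8\eta\le1/5$. The $y_i$ at least double at each step, so the bounds in Equation 4 sum to at most $8\eta(D+2y_N)/g\le24\eta D$.

*Prices.* Let $q=\eta\mu g/16$, and call an interval *cheap* if its price is less than $q$. The price of $I_1$ is Poisson with mean $\eta\mu k/2\ge2q$.

For $1\le i<N$, condition on the process up to $t_i$ and suppose that $M_i>gp_i/2$. The hidden labels have total probability at least $g/(2my_i)$. The length of $I_{i+1}$ is at least $t_{i+1}/2=\eta\mu my_i/4$. So its price is Poisson with mean at least $2q$.

By Chebyshev's inequality, such a variable is less than $q$ with probability at most $2/q$. The expected number of cheap intervals is therefore at most $E=24\eta D+2N/q$.

*Counting rounds.* Apply Lemma 4 and Markov's inequality in the coupling of Lemma 5. With probability at least $3/5-1/5-1/3>0$, every leaf is queried, $M_N>0$, and at most $3E$ intervals are cheap. Lemma 5 then gives
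$$N\le(r-1)+\frac Qq+3E\le r-1+\frac{7Q}q+72\eta D,$$
where we used $N\le k-1\le Q$. Finally, $Q/q=16\eta k/g\le32\eta D$. So $N-r+1\le296\,\eta D\le420D\sqrt{Q/(\lambda k)}$. □

## 4 Selecting Landmarks in Few Rounds

In this section we present the matching algorithm. It builds a set $L$ of queried landmarks and passes it to the clustering step of [12].

The *furthest-first order* lists the points by decreasing $d(x,L)$, with ties broken arbitrarily and $d(x,\emptyset)=\infty$. To *sample $x$ at rate $\rho$* means to query it and add it to $L$ with probability $1-e^{-\rho}$, independently of the other points.

Landmarks are selected in two stages. *Rate-Boosting* reduces the number of uncovered points by a factor of about $\lambda$ per round, using $O(\lambda k)$ queries over all its rounds together. Each point has an allowance $\gamma$ that limits the sum of its rates.

---
**Algorithm 1** Rate-Boosting$(h,\theta,\gamma)$

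1. Set $L=\emptyset$ and $\kappa=10k/h$. For every $x$ set $\rho_1(x)=\min\{\gamma,\theta\kappa/n\}$.
2. **For** $j=1$ to $h$:
   - Sample every $x$ at rate $\rho_j(x)$.
   - In the new furthest-first order, let $P_j(x)$ be the sum of $\rho_j$ over $x$ and all points before it.
   - Set $\rho_{j+1}(x)=\min\big\{\gamma-\sum_{i\le j}\rho_i(x),\ \theta\rho_j(x)e^{-P_j(x)/\kappa}\big\}$.
3. **Return** $L$.

---

*Pool-Shrinking* takes over when one round can hit a constant fraction of the remaining clusters.

---
**Algorithm 2** Pool-Shrinking$(L,z,\lambda)$

1. Set $y_0=z$ and $y_i=e^{\lambda y_{i-1}}-1$. Let $J$ be the first index with $y_J\ge k$.
2. Set $u_0=10ks/z$. For $1\le i<J$ set $\delta_i=1/y_i+\sqrt{y_i/k}$ and $u_i=100ks\,\delta_i/y_i$.
3. **For** $i=1$ to $J$: sample the first $\min\{n,\lfloor u_{i-1}\rfloor\}$ points of the current furthest-first order at rate $\rho_i=6\lambda y_{i-1}/s$.
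4. **Return** $L$.

---

**Theorem 6.** *There is an absolute constant $K$ such that $Q_r\le Kk\Lambda_r$ for all $r$, and $Q_k\le Kk$. For $r\le k$ the algorithms run in time $O(Qn\log n)$, where $Q$ is their query bound.*

We rely on the following structure of admissible instances. Let $b=(1+17/\alpha)\epsilon n$, so that $s/4\le b\le s/3$, and assume that $n$ is large enough that $b\ge1$.

**Lemma 7** (Voevodski et al. [12, Section 3])**.** *An admissible instance has a scale $\tau>0$ and disjoint* good sets *$X_1,\dots,X_k$ with these properties.*

1. *At most $b$ points, called* bad*, lie in no good set. Each $|X_i|\ge2b\ge s/2$.*
2. *Distances within a good set are less than $\tau$. Distances between different good sets exceed $8\tau$.*
3. *Say that $L$* serves *$X_i$ if some landmark is at distance less than $\tau$ from some point of $X_i$. If $L$ serves every good set, then a clustering with error less than $\epsilon$ can be computed from the answers for $L$ in time $O(|L|n\log n)$, without knowing $\tau$.*

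In the notation of [12], $\tau=2d_{\rm crit}$. Part 3 is the content of Lemmas 5–8 and the proof of Theorem 2 there, which use no other property of $L$.

Let $U(L)=\{x:d(x,L)\ge\tau\}$ be the set of *far* points. It is a prefix of the furthest-first order, and it only shrinks as $L$ grows. A good set that contains a landmark has no far points. A good set that is not served has only far points. We write $U_j$ for the far set after round $j$ of the procedure under discussion.

**Lemma 8.** *Suppose that $h\ge1$, $\gamma\le1/s$ and $(\theta/e)^h\kappa/n\ge\gamma$. In expectation, Rate-Boosting makes at most $10\theta k$ queries and selects at most $b\gamma$ bad landmarks. With probability at least $8/9$ it returns $L$ with $|U(L)|\le10k/\gamma$.*

*Proof.* Write $\rho_j(Y)=\sum_{x\in Y}\rho_j(x)$. We have $\rho_1(S)\le\theta\kappa$ and
$$\rho_{j+1}(S)\le\theta\sum_x\int_{P_j(x)-\rho_j(x)}^{P_j(x)}e^{-t/\kappa}\,dt\le\theta\kappa .$$
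So the expected number of queries is at most $h\theta\kappa=10\theta k$. The rates of any one point sum to at most $\gamma$, which gives the bound on bad landmarks.

Consider $A=\sum_{j=1}^h\rho_j(U_j)$, the total rate spent on points that remained far after the round. Bad points contribute at most $b\gamma\le k$.

A good set $X$ contributes to term $j$ only if it has no landmark after round $j$. Suppose it has none before that round, and let $v=\rho_j(X)$. Given the past, its expected contribution is at most $ve^{-v}\le1-e^{-v}$. The right side is the conditional probability that $X$ receives its first landmark in round $j$. Summing over $j$, each good set contributes at most $1$ in expectation. By Markov's inequality, $A\le10k=h\kappa$ with probability at least $8/9$.

Assume this event, and let $x\in U_h$. Each $U_j$ is a prefix containing $x$, so $P_j(x)\le\rho_j(U_j)$. We claim that $\sum_{j\le h}\rho_j(x)\ge\gamma$. This is immediate if in some round the rate of $x$ equals its remaining allowance. Otherwise
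$$\rho_h(x)=\frac{\theta^h\kappa}n\exp\Big(-\frac1\kappa\sum_{j<h}P_j(x)\Big)\ge\frac{\theta^h\kappa}n\,e^{-h}\ge\gamma .$$
Summing the claim over $x\in U_h$ gives $\gamma|U_h|\le\sum_j\rho_j(U_h)\le A\le10k$. □

**Lemma 9.** *Let $\lambda\ge2$ and $0<z\le1\le e^{\lambda z}-1$. Let $L_0$ be a random set of landmarks containing at most $z$ bad points in expectation. Then Pool-Shrinking$(L_0,z,\lambda)$ makes $O(\lambda k)$ queries in expectation. The probability that $|U(L_0)|\le10ks/z$ and yet some good set is left unserved is at most $1/7$.*

*Proof.* For $1\le i<J$ the numbers $y_i$ lie in $[1,k)$ and at least double at each step. Hence $\sum_i\delta_i\le2+(1-2^{-1/2})^{-1}<6$. The expected number of queries is at most
$$\sum_{i=1}^Ju_{i-1}\rho_i=60\lambda k+600\lambda k\sum_{i=1}^{J-1}\delta_i=O(\lambda k).$$

Call a good set *split* if some but not all of its points are far. A split set is served but contains no landmark, so by Lemma 7 it is served by a bad landmark. No point serves two good sets. Thus the expected number of split sets before round $i$ is at most the expected number of bad landmarks, which is at most
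$$z+b\sum_{j<i}\rho_j\le(s/12+b)\rho_i .$$
Here we used $\rho_1\ge12z/s$ and $\rho_{j+1}\ge2\rho_j$.

Let $\mathcal E_i$ be the event that $|U_j|\le u_j$ for all $0\le j\le i$. On $\mathcal E_{i-1}$, round $i$ samples every far point at rate $\rho_i$. A good set with $v$ far points then has at most $ve^{-\rho_iv}$ far points in expectation after the round.

This quantity is always at most $1/\rho_i$. Moreover, $\rho_is/2=3\ln(1+y_i)>1$. So for $v\ge s/2$ it is at most $(s/2)(1+y_i)^{-3}$. Adding the contributions of bad points, split sets and the other good sets, we get for $1\le i<J$
$$\mathrm E\big[|U_i|\cdot\mathbf 1_{\mathcal E_{i-1}}\big]\le b+\Big(\frac s{12}+b\Big)+\frac{ks}{2y_i^3}\le\frac{ks}{y_i}\Big(\frac{y_i}k+\frac1{y_i^2}\Big)\le\frac{ks}{y_i}\,\delta_i^2 .$$
Markov's inequality gives $\Pr[\mathcal E_{i-1}\setminus\mathcal E_i]\le\delta_i/100$. Therefore $\Pr[\mathcal E_0\setminus\mathcal E_{J-1}]\le0.06$.

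On $\mathcal E_{J-1}$, the last round samples all points of every unserved good set. It misses a given such set with probability at most $e^{-\rho_Js/2}\le(1+k)^{-3}$. The total failure probability is at most $0.06+k/(1+k)^3<1/7$. □

*Proof of Theorem 6.* Let $\lambda=\max\{2,\Lambda_r\}$ and $z_i=z_i(\lambda)$. Let $h$ be the last index with $z_h<1$, so that $0\le h<r$.

If $h=0$, take $L_0=\emptyset$, for which $|U(L_0)|=n=ks/z_0$. Otherwise let $L_0$ be the output of Rate-Boosting$(h,11\lambda,z_h/s)$. Lemma 8 applies, because Equation 1 gives
$$\frac{z_h}s\le(2\lambda)^h\frac kn\le(4\lambda)^h\frac k{hn}\le\Big(\frac{11\lambda}e\Big)^h\frac\kappa n .$$
So $L_0$ contains at most $z_h$ bad points in expectation, and $|U(L_0)|\le10ks/z_h$ with probability at least $8/9$.

Now run Pool-Shrinking$(L_0,z_h,\lambda)$, which takes at most $r-h$ rounds, and cluster as in Lemma 7. The expected number of queries is $O(\lambda k)$. We stop if the algorithm is about to exceed $20$ times this bound. The failure probability is at most $1/9+1/7+1/20<1/3$.

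It remains to show that $Q_k=O(k)$. Let $J\le\lceil\log_2k\rceil<k$ be the number of rounds of Pool-Shrinking with $z=1$ and $\lambda=2$. If $n\le10ks$, set $L_0=\emptyset$. Otherwise build $L_0$ in $k-J$ rounds, each querying one uniformly random point among the $\lfloor10ks\rfloor$ furthest. The expected number of bad points in $L_0$ is at most $kb/(9ks)\le1/27$.

In the last $J$ rounds we run two procedures side by side, each on its own copy of $L_0$, and then take the union of their landmarks. The first is Pool-Shrinking$(L_0,1,2)$. The second is the selection rule of [12] with repetition: in each round it queries $\lceil\log_2(30J)\rceil$ independent uniform points among the $\lceil2b\rceil$ furthest. Together they make $O(k)$ queries in expectation.

If $|U(L_0)|\le10ks$, then Lemma 9 applies to the first procedure. Otherwise every point of $L_0$ was far when it was chosen. Unless one of them is bad, they lie in $k-J$ different good sets.

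In this case consider the second procedure. While some good set is unserved, there are at least $\lceil2b\rceil$ far points. So every sample is far, and it is good with probability at least $1/2$. Each round therefore places a landmark in a good set that had none, except with probability at most $1/(30J)$. Stopping as before, the total failure probability is at most $1/7+1/27+1/30+1/20<1/3$.

Each round needs one sort, and each query needs $O(n)$ time to update the distances to $L$. Together with Lemma 7 this gives the running time. □

## 5 The Tradeoff Between Rounds and Queries

We now combine the two bounds, first fixing the number of rounds and then fixing the number of queries.

**Theorem 10.** *For $r\ge k$ we have $Q_r=\Theta(k)$. For $1\le r<k$,*
$$\Omega\big(k\Lambda_r/D_r^2\big)\le Q_r\le O(k\Lambda_r),$$
*with absolute constants. Thus $Q_r=\Theta(k\Lambda_r)$ for $r<k$ whenever $r$ or $m/k$ is bounded. In particular:*

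1. *For fixed $r<k$ and $m\ge k(\ln(1+k))^{r-1}$, we have $Q_r=\Theta\big(k(\frac mk\ln k)^{1/r}\big)$.*
2. *If $m=O(k)$, then $Q_r=\Theta(k\ln^{(r)}k)$ uniformly in $r$.*

*Proof.* The upper bounds are Theorem 6. If $r\ge k$ or $\Lambda_r=1$, the lower bound follows from $Q_r\ge k-1$. Otherwise $z_r(\Lambda_r)=k$, and we apply Theorem 2 with $N=r$ and $\lambda=\Lambda_r$. Either $Q_r>k\Lambda_r/3200$, or $1\le420D_r\sqrt{Q_r/(k\Lambda_r)}$. Both cases give the lower bound.

For part 1, let $\lambda^*=(\frac mk\ln(1+k))^{1/r}$. The hypothesis gives $\lambda^*\ge\ln(1+k)>1$. By Equation 1, $\lambda^*z_{r-1}(\lambda^*)\ge\ln(1+k)$, so $\Lambda_r\le\lambda^*$. Equation 1 also gives, by induction, $z_i(\lambda^*/2)\le(\lambda^*)^ik/m\le1$ for $i\le r-1$. Hence $z_r(\lambda^*/2)\le\sqrt{1+k}-1<k$, and $\Lambda_r>\lambda^*/2$.

For part 2, the case $r\ge k$ is immediate because then $\ln^{(r)}k=1$. For $r<k$, first take $\lambda=2(m/k)\ln^{(r)}k$. Since $e^{2y}-1\ge e^y$ for $y\ge1$, induction gives $z_i\ge\ln^{(r-i)}k$ for $1\le i\le r$. So $\Lambda_r\le2(m/k)\ln^{(r)}k$.

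Conversely, for any $\lambda\ge1$ put $v_i=2\lambda\max\{1,z_i\}$. As $2\lambda\le e^\lambda\le e^{v_i/2}$,
$$v_{i+1}\le2\lambda e^{v_i/2}\le e^{v_i}. \tag{5}$$
If $z_r\ge k$, taking logarithms $r$ times gives $2\lambda=v_0\ge\ln^{(r)}k$. □

Taking $r=k-1$ in part 1 shows that $Q_{k-1}\to\infty$ as $\epsilon\to0$ with $k$ and $\alpha$ fixed. So the $4k$ rounds of [12] can be reduced to $k$ while keeping $O(k)$ queries, and cannot be reduced to $k-1$.

**Theorem 11.** *Let $R(\lambda)$ be the least $r$ with $Q_r\le\lambda k$, and let*
$$H(\lambda)=\frac{\ln(m/k)}{\ln\lambda}+\max\{0,\log^*k-\log^*\lambda\}.$$
*For all $\lambda$ above an absolute constant,*
$$R(\lambda)=\Big(1\pm O\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big)\Big)\min\{k,H(\lambda)\}\pm O(1).$$

*Proof.* Let $\nu(\lambda)$ be the first index $i$ with $z_i(\lambda)\ge k$. Theorem 6 gives $R(\lambda)\le\min\{k,\nu(\lambda/K)\}$.

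For the lower bound let $\lambda'=\lambda\ln^2\lambda$ and $N=\min\{k,\nu(\lambda')\}-1$. If $N\ge1$, then Theorem 2 applies with $\lambda'$ in place of $\lambda$. Since $D_N\le N$, it gives
$$R(\lambda)\ge\Big(1-\frac{420}{\ln\lambda}\Big)\min\{k,\nu(\lambda')\}.$$
This also holds if $N=0$, because $R(\lambda)\ge1$.

It remains to estimate $\nu(\lambda)$ for $\lambda\ge2$. Let $h$ be the last index with $z_h<1$. Then $\lambda z_h\ge\ln2$, so Equation 1 gives $\lambda^hk/m<1\le(2\lambda)^{h+1}k/m$. That is,
$$\frac{\ln(m/k)}{\ln(2\lambda)}-1\le h\le\frac{\ln(m/k)}{\ln\lambda}.$$
We have $z_{h+2}\ge\lambda$, and $z_{i+1}\ge e^{z_i}$ for $i>h$. In the other direction, $v_h=2\lambda$ and Equation 5 holds. Each exponentiation raises $\log^*$ by one, so
$$\nu(\lambda)-h=\max\{0,\log^*k-\log^*\lambda\}\pm O(1).$$
Replacing $\lambda$ by $\lambda/K$ or $\lambda'$ changes $\ln\lambda$ by $O(\ln\ln\lambda)$ and $\log^*\lambda$ by $O(1)$. The theorem follows. □

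## 6 Conclusion and Open Questions

We showed that the sequential nature of landmark selection in [12] is inherent: a query bound that depends only on $k$ requires $k$ rounds. Fewer rounds become possible when the clusters are closer to balanced. With a sufficiently large constant times $k$ queries, the optimal number of rounds is $\Theta(\min\{k,\log(m/k)\}+\log^*k)$. We made no attempt to optimize the constants.

When $r$ and $m/k$ both grow, our bounds on $Q_r$ differ by a factor of $O(D_r^2)$. Theorem 11 shows that this has only a lower-order effect on the number of rounds, but the exact order of $Q_r$ in that range remains open. It would also be interesting to know whether the same tradeoff can be achieved without knowing $\alpha$ and $\epsilon$.
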